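# A Short Proof of the Luo–Sturm–Zhang Theorem on Self-Dual Embedding

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Luo, Sturm and Zhang embedded a conic convex program, over a closed pointed cone with nonempty interior, in a self-dual program. They determined what any weakly centered sequence for the embedding reveals about the original problem, with no constraint qualification. We give a short, self-contained proof of their result. It uses no Farkas lemma, no separation theorem, and not even the self-duality of the embedding. Instead, a few linear estimates are read off from the constraints and combined with the centrality condition. The proof also shows that, for a feasible primal-dual pair, the indicator of Luo, Sturm and Zhang is at most the duality gap. Two assertions of their 1996 statement can fail as printed when the sequence defining the indicator oscillates. We give counterexamples and prove corrected forms, which reduce to the printed ones when that sequence has a limit.

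**KEY WORDS.** conic convex programming, self-dual embedding, weakly centered sequence, weak infeasibility, duality gap.

## 1 Introduction

The self-dual embedding of Ye, Todd and Mizuno [13] turns a linear program into one with a known interior point, from whose solution one recovers an optimal pair or a proof of infeasibility. Over a general convex cone there are more outcomes. Optimal values may be unattained, the duality gap may be positive, and an infeasible problem may be arbitrarily close to feasible.

The main result of Luo, Sturm and Zhang [5, Theorems 5 and 6] covers all of these cases. A weakly centered sequence for their embedding finds a complementary solution if there is one, and a certificate if the problem is strongly infeasible. Otherwise it yields asymptotically feasible points whose objective values are asymptotically no worse than optimal, together with an indicator $\theta$ that restricts the status of the problem. The authors developed the subject further in [6]. Our numbering, comparisons and corrections refer only to the report [5].

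The proof in [5] has several layers. Two Farkas-type lemmas are derived from the bipolar theorem, and the first is used to classify the solutions of a homogeneous model. The embedding is shown to be self-dual by computing an orthogonal complement. An argument of Güler and Ye [3] then compares the sequence with an optimal solution of the embedding. Related treatments also work with solutions of a homogeneous model. De Klerk, Roos and Terlaky [2] and Permenter, Friberg and Andersen [8] use maximally complementary or relative interior solutions. Nesterov, Todd and Ye [7] and, for a different central path, Cummins, Santamaria and O'Donoghue [1, Theorem 4.7] bound the homogenizing variables in terms of a given optimal pair or a given certificate. To apply such a bound to a strongly infeasible problem, one first obtains the certificate by separation.

Our proof dispenses with these layers. The embedding has scalar variables $x_0,s_0,y_0$, and centrality says that $y_0=O(x_0s_0)$. If a complementary solution exists, weak duality gives $s_0=O(y_0)$, and cancelling $s_0$ bounds $x_0$ away from zero. If the problem is strongly infeasible, the definition of that term gives $x_0=O(y_0)$, and cancelling $x_0$ bounds $s_0$ away from zero. The certificate then appears as a limit point and is not needed in advance. The assertions about objective values and $\theta$ follow on dividing the same weak duality estimates by $x_0-y_0$.

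The individual estimates have precedents. Testing an iterate against a fixed feasible point is the idea of [5, Lemma 11], and is close to the approximate Farkas lemmas of Todd and Ye [10] and Pólik and Terlaky [9]. Using centrality to turn an upper bound on one variable into a lower bound on its partner goes back at least to [3]. Karimi and Tunçel [4, Lemma 4.1] bound the corresponding variable of another formulation by means of the distance to feasibility. Our contribution is to show that these elementary estimates suffice for the whole theorem, and to correct two points in its statement. For limiting objective values of infeasible interior point methods in semidefinite programming, see also Tsuchiya et al. [11].

Section 2 contains the definitions. Sections 3.1 and 3.2 contain the entire proof. Section 3.3 shows that the two corrections are necessary, and Section 4 compares the two proofs.

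**Notation.** The norm is Euclidean, and $P_{\mathcal A}$ is the orthogonal projection onto a subspace $\mathcal A$. We set $\inf\emptyset=\infty$.

## 2 Terminology and Preliminaries

Fix $c\in\Re^n$, a linear subspace $\mathcal A\subseteq\Re^n$, and a closed convex cone $\mathcal K\subseteq\Re^n$ with dual cone $\mathcal K^*=\{v\mid u^Tv\ge0\ \ \forall u\in\mathcal K\}$. The primal problem (P) and the dual problem (D) have feasible sets and optimal values

$$
\mathcal F_P=\mathcal K\cap(c+\mathcal A),\quad p^*=\inf c^T\mathcal F_P,\qquad
\mathcal F_D=\mathcal K^*\cap(c+\mathcal A^\perp),\quad d^*=\inf c^T\mathcal F_D .
$$

Their optimal sets are $\mathcal F_P^*$ and $\mathcal F_D^*$, and the pair is denoted by $(c,\mathcal A,\mathcal K)$. For $u\in\mathcal F_P$ and $v\in\mathcal F_D$, expanding $(u-c)^T(v-c)=0$ gives

$$
0\le u^Tv=c^Tu+c^Tv-\|c\|^2. \tag{1}
$$

**Definition 1** *The pair $(c,\mathcal A,\mathcal K)$ is* feasible *if $\mathcal F_P$ and $\mathcal F_D$ are both nonempty. By (1), $p^*$ and $d^*$ are then finite, and the* duality gap *is*

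$$
\gamma:=p^*+d^*-\|c\|^2=\inf\{u^Tv\mid u\in\mathcal F_P,\ v\in\mathcal F_D\}.
$$

Strong duality *means $\gamma=0$. A* complementary solution *is a point $(u,v)\in\mathcal F_P\times\mathcal F_D$ with $u^Tv=0$.*

By (1), a complementary solution lies in $\mathcal F_P^*\times\mathcal F_D^*$.

Approximate feasibility is described by the sets

$$
\mathcal F_P(\epsilon)=\{u\in\mathcal K\mid \|P_{\mathcal A^\perp}(u-c)\|\le\epsilon\},\qquad
\mathcal F_D(\epsilon)=\{v\in\mathcal K^*\mid \|P_{\mathcal A}(v-c)\|\le\epsilon\}
$$

and the distances

$$
\delta_P=\inf_{u\in\mathcal K}\|P_{\mathcal A^\perp}(u-c)\|,\qquad
\delta_D=\inf_{v\in\mathcal K^*}\|P_{\mathcal A}(v-c)\|,\qquad
\delta=\max(\delta_P,\delta_D).
$$

**Definition 2** *Problem (P) is* strongly infeasible *if $\delta_P>0$, that is, if $\mathcal F_P(\epsilon)=\emptyset$ for some $\epsilon>0$. The same term applies to (D) if $\delta_D>0$, and to the pair if $\delta>0$. The pair is* weakly infeasible *if it is not feasible and $\delta=0$.*

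Finally, the approximate certificates of infeasibility form the set

$$
\mathcal D_{PD}(\epsilon)=\{(u,v)\in\mathcal K\times\mathcal K^*\mid \|P_{\mathcal A^\perp}u+P_{\mathcal A}v\|\le\epsilon,\ \ c^T(u+v)\le-1+\epsilon\},
$$

and the exact ones form $\mathcal D_{PD}=\mathcal D_{PD}(0)$.

## 3 Weakly Centered Sequences

### 3.1 The extended self-dual program

As in [5], the cone $\mathcal K$ is from now on pointed with nonempty interior, and the embedding is built from a given vector $\iota\in\operatorname{int}(\mathcal K\cap\mathcal K^*)$. The program (SD2) minimizes $(2+\|\iota\|^2)y_0$ over all

$$
w=(x,s,x_0,y_0,s_0,z_0)\in\mathcal K\times\mathcal K^*\times\Re_+^4
$$

that satisfy

$$
x\in(x_0-y_0)c+y_0\iota+\mathcal A,\qquad s\in(x_0-y_0)c+y_0\iota+\mathcal A^\perp, \tag{2}
$$

$$
c^T\big(x+s-(x_0-y_0)c-2y_0\iota\big)+s_0=y_0, \tag{3}
$$

$$
\iota^T(x+s)+x_0+s_0+y_0+z_0=(1+y_0)(2+\|\iota\|^2). \tag{4}
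$$

Its feasible set $\mathcal F_{SD2}$ is closed.

**Definition 3** *A sequence $w^{(1)},w^{(2)},\ldots$ in $\mathcal F_{SD2}$ is* weakly centered *if $y_0^{(k)}\to0$ and, for some $\omega>0$,*

$$
x_0^{(k)}s_0^{(k)}\ge\omega y_0^{(k)}>0\qquad\text{for all }k. \tag{5}
$$

The first lemma collects the estimates on which the proof rests. We write $O(y_0)$ for a term of absolute value at most $My_0$, where $M>0$ may depend on $c$, $\iota$ and the fixed vectors $u,v$, but not on $w$.

**Lemma 1** *For $w\in\mathcal F_{SD2}$ we have*

$$
\delta x_0=O(y_0), \tag{6}
$$

$$
c^Tx+c^Ts+s_0=\|c\|^2x_0+O(y_0). \tag{7}
$$

*For fixed $u\in\mathcal F_P$ and for fixed $v\in\mathcal F_D$, respectively,*

$$
c^Tx+s_0\le(c^Tu)x_0+O(y_0),\qquad c^Ts+s_0\le(c^Tv)x_0+O(y_0). \tag{8}
$$

*For fixed $(u,v)\in\mathcal F_P\times\mathcal F_D$,*

$$
s_0\le(u^Tv)x_0+O(y_0). \tag{9}
$$

**Proof:** Put $r=\iota-c$, so that (2) reads $x\in x_0c+y_0r+\mathcal A$ and $s\in x_0c+y_0r+\mathcal A^\perp$.

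Relation (6) is trivial if $x_0=0$. Otherwise $x/x_0\in\mathcal K$, so

$$
\delta_Px_0\le\|P_{\mathcal A^\perp}(x-x_0c)\|\le\|r\|y_0,
$$

and likewise $\delta_Dx_0\le\|r\|y_0$. Relation (7) is a rearrangement of (3).

If $u\in\mathcal F_P$, then $u-c\in\mathcal A$, and hence

$$
0\le u^Ts=c^Ts+(u-c)^T(x_0c+y_0r)=(c^Tu)x_0-(c^Tx+s_0)+O(y_0),
$$

where the last step uses (7). This is the first half of (8), and the second is symmetric. To obtain (9), add the two halves, subtract (7), and use (1). □

The second lemma interprets the points with $y_0=0$, in the usual way.

**Lemma 2** *Let $w\in\mathcal F_{SD2}$ with $y_0=0$.*

- *If $x_0>0$, then $(x,s)/x_0$ is a complementary solution.*
- *If $s_0>0$, then $(x,s)/s_0\in\mathcal D_{PD}$ and $\delta>0$. In this case $c^Ts<0$ implies $\delta_P>0$, and $c^Tx<0$ implies $\delta_D>0$.*

**Proof:** By (2) and (3),

$$
0=(x-x_0c)^T(s-x_0c)=x^Ts+x_0s_0 .
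$$

Both terms are nonnegative, so both vanish. With (2), this proves the first claim.

If $s_0>0$, then $x_0=0$. Thus $x\in\mathcal A$, $s\in\mathcal A^\perp$ and $c^Tx+c^Ts=-s_0$, which gives $(x,s)/s_0\in\mathcal D_{PD}$. For every $u\in\mathcal K$,

$$
-c^Ts\le s^T(u-c)\le\|s\|\,\|P_{\mathcal A^\perp}(u-c)\| .
$$

So $c^Ts<0$ implies $\delta_P>0$, and symmetrically $c^Tx<0$ implies $\delta_D>0$. At least one of these cases occurs, since $c^Tx+c^Ts<0$. □

### 3.2 Limiting behavior

We now fix a weakly centered sequence and omit the superscript $(k)$. All limits are for $k\to\infty$. The following theorem contains Theorem 5 of [5].

**Theorem 1** *A weakly centered sequence is bounded, and so has a limit point. Let $w^{(\infty)}$ be any limit point.*

- *If $(c,\mathcal A,\mathcal K)$ has a complementary solution, then $\liminf x_0>0$, and $(x^{(\infty)},s^{(\infty)})/x_0^{(\infty)}$ is a complementary solution, hence in $\mathcal F_P^*\times\mathcal F_D^*$. Otherwise $x_0\to0$.*
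- *If $(c,\mathcal A,\mathcal K)$ is strongly infeasible, then $\liminf s_0>0$ and $(x^{(\infty)},s^{(\infty)})/s_0^{(\infty)}\in\mathcal D_{PD}$. Otherwise $s_0\to0$.*
- *Suppose $\liminf s_0>0$. Then (P) is strongly infeasible if $\liminf c^Ts<0$, and (D) is strongly infeasible if $\liminf c^Tx<0$.*

**Proof:** A closed ball of some radius $\rho>0$ about $\iota$ lies in $\mathcal K\cap\mathcal K^*$. Hence $\iota^Tx\ge\rho\|x\|$ and $\iota^Ts\ge\rho\|s\|$, and (4) shows that the sequence is bounded. Every limit point lies in $\mathcal F_{SD2}$ and has $y_0=0$, so Lemma 2 applies to it.

If $(u,v)$ is a complementary solution, then (9) and (5) give, for a constant $M>0$,

$$
s_0\le My_0\le\frac M\omega\,x_0s_0,\qquad\text{so}\qquad x_0\ge\frac\omega M .
$$

If $\delta>0$, then (6) and (5) give, for a constant $M>0$,

$$
\delta x_0\le My_0\le\frac M\omega\,x_0s_0,\qquad\text{so}\qquad s_0\ge\frac{\omega\delta}M .
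$$

In each case the claim about $w^{(\infty)}$ follows from Lemma 2.

Conversely, if $x_0\not\to0$, some limit point has $x_0>0$, and Lemma 2 provides a complementary solution. If $s_0\not\to0$, some limit point has $s_0>0$, and Lemma 2 gives $\delta>0$. For the last item, apply Lemma 2 to a limit point with $c^Ts<0$, or with $c^Tx<0$. □

For the second half of the result we use the normalizations of [5]:

$$
\hat w=\frac{w}{x_0-y_0},\qquad \hat\epsilon=\|\iota\|\,\hat y_0,\qquad
\bar w=\frac{w}{s_0-y_0},\qquad \bar\epsilon=N(\bar x_0+\bar y_0),
$$

where $N=(1+\|\iota\|+\|c\|)^2$. By (5), $y_0/x_0\le s_0/\omega$. So if $s_0\to0$, then $x_0>y_0$ for large $k$, and

$$
\hat y_0\to0,\qquad \hat x_0=1+\hat y_0\to1. \tag{10}
$$

In the same way, $x_0\to0$ implies $s_0>y_0$ for large $k$. The indicator is

$$
\theta:=\limsup\hat s_0\in[0,\infty].
$$

The next theorem is Theorem 6 of [5], with the two corrections explained after the proof. It assumes only $s_0\to0$, where [5] assumes $x_0+s_0\to0$.

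**Theorem 2** *Consider a weakly centered sequence with $s_0\to0$; by Theorem 1, this means that $(c,\mathcal A,\mathcal K)$ is not strongly infeasible. Then*

$$
(\hat x,\hat s)\in\mathcal F_P(\hat\epsilon)\times\mathcal F_D(\hat\epsilon)\ \text{ whenever }x_0>y_0,\qquad \hat\epsilon\to0, \tag{11}
$$

$$
\limsup\,(c^T\hat x+\hat s_0)\le p^*,\qquad \limsup\,(c^T\hat s+\hat s_0)\le d^*. \tag{12}
$$

*In addition:*

- *If the pair is feasible, then $\theta\le\gamma<\infty$.*
- *If the pair is feasible and strong duality holds, then $\theta=0$, $c^T\hat x\to p^*$ and $c^T\hat s\to d^*$.*
- *If $\theta=\infty$, then the pair is weakly infeasible. We have $(\bar x,\bar s)\in\mathcal D_{PD}(\bar\epsilon)$ whenever $s_0>y_0$, which holds for large $k$. Moreover, $\bar\epsilon\to0$ along exactly those subsequences on which $\hat s_0\to\infty$.*

**Proof:** Divide (2), (8) and (9) by $x_0-y_0$ and use (10). From (2) we get (11). From (8) we get $\limsup(c^T\hat x+\hat s_0)\le c^Tu$ for every $u\in\mathcal F_P$, and its dual counterpart. Taking infima gives (12). From (9) we get $\theta\le u^Tv$ for every $(u,v)\in\mathcal F_P\times\mathcal F_D$, so $\theta\le\gamma$ for a feasible pair.

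If $\gamma=0$, it follows that $\hat s_0\to0$, and (7) gives

$$
c^T\hat x+c^T\hat s\to\|c\|^2=p^*+d^*.
$$

By (12), the upper limits of the two summands are at most $p^*$ and $d^*$. The summands therefore converge to these values.

If $\theta=\infty$, the pair is not feasible, by the first item. Since $\delta=0$, it is weakly infeasible. Theorem 1 gives $x_0\to0$, so $s_0>y_0$ for large $k$. Dividing (2) and (3) by $s_0-y_0>0$, we find

$$
\|P_{\mathcal A^\perp}\bar x+P_{\mathcal A}\bar s\|=\|(\bar x_0-\bar y_0)c+\bar y_0\iota\|\le\bar\epsilon,
$$

$$
c^T(\bar x+\bar s)+1=(\bar x_0-\bar y_0)\|c\|^2+2\bar y_0\,c^T\iota\le\bar\epsilon .
$$

Thus $(\bar x,\bar s)\in\mathcal D_{PD}(\bar\epsilon)$. The last claim follows from (10) and the identity $\bar\epsilon=N(1+2\hat y_0)/(\hat s_0-\hat y_0)$. □

The two corrections are as follows. In place of (12), relation (32) of [5] states

$$
\limsup c^T\hat x+\theta\le p^*,\qquad \limsup c^T\hat s+\theta\le d^*. \tag{13}
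$$

Also, relation (36) of [5] states that $\theta=\infty$ forces $\bar\epsilon\to0$ along the whole sequence. If $\hat s_0$ has a limit in $[0,\infty]$, both statements follow at once from Theorem 2, with each inequality in (13) understood to apply when its left side is not $-\infty+\infty$. The argument in [5] establishes no more than this: it derives (12), and it treats $\theta$ as a limit when proving (36).

### 3.3 Two examples

We now show that both printed statements can fail when $\hat s_0$ oscillates. The examples play no part in the proof above. The first uses the semidefinite program of [5, Example 5], which is credited there to Vandenberghe and Boyd [12].

**Example 1 (Failure of (13))** Take the symmetric $3\times3$ matrices with the trace inner product, and let $\mathcal K=\mathcal K^*$ be the positive semidefinite cone. Let

$$
\iota=I,\qquad c=\operatorname{diag}(0,0,1),\qquad \mathcal A=\{X\mid X_{22}=0,\ 2X_{12}+X_{33}=0\}.
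$$

The matrix $c$ is primal feasible. Every primal feasible matrix has $X_{22}=0$, hence $X_{12}=0$ and $X_{33}=1$. So $p^*=1$.

Put $t=2^{-k}$, and let $a=0$ for even $k$ and $a=1/2$ for odd $k$. Define

$$
x=t^2I+\begin{bmatrix}1&(1-a)t/2&0\\(1-a)t/2&0&0\\0&0&at\end{bmatrix},\qquad
s=t^2I+\begin{bmatrix}0&-t&0\\-t&1&0\\0&0&0\end{bmatrix},
$$

$$
y_0=t^2,\qquad x_0=t+t^2,\qquad s_0=(1-a)t+t^2,\qquad z_0=3-2t-4t^2 .
$$

Both matrices are positive definite, and substitution verifies (2)–(4). Condition (5) holds with $\omega=1/2$, and $x_0+s_0\to0$. Since $c^T\hat x=a+t$ and $\hat s_0=1-a+t$, we obtain

$$
\limsup c^T\hat x+\theta=\tfrac12+1>p^* .
$$

In the second example we choose the sequence first and fit a cone to it.

**Example 2 ($\theta=\infty$ but $\bar\epsilon\not\to0$)** In $\Re^3$, let $c=(0,1,0)$, $\iota=(1,0,1)$ and $\mathcal A=\operatorname{span}\{(0,0,1)\}$. For $k\ge1$ put

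$$
\tau_k=\frac1{(k+2)!},\qquad
\kappa_k=\begin{cases}\tau_k,&k\text{ even},\\(k+2)\tau_k,&k\text{ odd},\end{cases}\qquad
\mu_k=\tau_k\kappa_k .
$$

The sequences $\tau_k$ and $\kappa_k$ are nonincreasing, are at most $1/2$, and tend to zero. Define

$$
x^{(k)}=(\mu_k,\tau_k,1),\qquad s^{(k)}=(1,-\kappa_k,\mu_k),
$$

$$
y_0=\mu_k,\qquad x_0=\tau_k+\mu_k,\qquad s_0=\kappa_k+\mu_k,\qquad z_0=2-\tau_k-\kappa_k-\mu_k .
$$

Let $\mathcal K$ be the closed convex cone generated by all the $x^{(j)}$ and the ball of radius $1/2$ about $\iota$. Each generator $g$ satisfies $\iota^Tg\ge1\ge\|g\|/2$, so $\iota^Tu\ge\|u\|/2$ on all of $\mathcal K$. Thus $\mathcal K$ is pointed and $\iota\in\operatorname{int}(\mathcal K\cap\mathcal K^*)$.

Next, $s^{(k)}\in\mathcal K^*$. Indeed, for $g$ in the ball we have $g^Ts^{(k)}\ge1-\|s^{(k)}\|/2\ge0$, while

$$
(x^{(j)})^Ts^{(k)}=\mu_j+\mu_k-\tau_j\kappa_k\ge0
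$$

because $\tau_j\kappa_k\le\mu_{\min(j,k)}$ by monotonicity.

Substitution verifies (2)–(4), condition (5) holds with $\omega=1$, and $x_0+s_0\to0$. For odd $k$ we have $\hat s_0\ge\kappa_k/\tau_k=k+2$, so $\theta=\infty$. For even $k$, however, $\bar\epsilon\ge N\tau_k/\kappa_k=N$.

## 4 Concluding Remarks

The table shows what replaces each step of the original argument.

| Assertion | Proof in [5] | Proof here |
|---|---|---|
| A complementary solution keeps $x_0$ away from $0$ | Self-duality (Lemmas 5, 10), homogeneous model (Theorem 4), Güler–Ye argument | Combine (9) with (5) and cancel $s_0$ |
| Strong infeasibility keeps $s_0$ away from $0$ | The same, plus the bipolar theorem and the first Farkas lemma (Lemmas 2, 6) | Combine (6) with (5) and cancel $x_0$ |
| Objective values are asymptotically no worse than optimal | Weak duality (Lemma 11) | The same idea, in the form (8) |
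| Feasibility implies $\theta<\infty$ | Approximate certificates and the second Farkas lemma (Lemma 7) | Divide (9) by $x_0-y_0$, which gives $\theta\le\gamma$ |

No separation argument is concealed in Sections 3.1 and 3.2, because convexity is never used there. The proofs need only that $\mathcal K$ and $\mathcal K^*$ are closed cones, that $u^Tv\ge0$ on $\mathcal K\times\mathcal K^*$, and that $\iota^Tu\ge\rho\|u\|$ on both cones for some $\rho>0$. Theorems 1 and 2 therefore hold for any two cones with these properties. As in [5], the weakly centered sequence is a hypothesis of the theorems, and producing one is the task of an interior point method.
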